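# Metro Lines with Passengers and a Common Minimum Headway: Energy, Exact Stationary Law and Optimal Forward Holding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When dwell times grow with the number of waiting passengers, the train dynamics are not monotone, and max-plus and dynamic programming arguments no longer apply. We analyze these dynamics on a loop whose platforms share one minimum headway, and on which train queues do not reach the previous platform.

We first take piecewise affine dwell laws that rise and fall together, and are all bounded or all unbounded. We show that an explicit energy never increases. Hence, except for finitely many values of the total running time, the lap time converges from every initial state, possibly to infinity. Without control, and with a total boarding load below one, almost every trajectory ends either in a single platoon or at minimum dwell times.

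We then consider two stochastic models with a fixed boarding time per passenger. We obtain the exact stationary joint law of the headways, for any number of trains.

Finally, in these models and in the limit of a small boarding time, we find the best stationary frequency over the controls that lengthen dwell times as a function of the headway to the train ahead. It is given by an equal-area rule and is approached by threshold holding. It can be strictly lower than the frequency computed for equally spaced trains.

**Keywords.** Railway traffic, traffic control, bunching, Lyapunov function, product form.

## I. INTRODUCTION

A late train finds more passengers, stops longer and falls further behind. Newell and Potts (1964) [1] described this mechanism for buses, and Van Breusegem et al. (1991) [2] treated it for metro lines by linear quadratic control. Linear analysis shows that equal spacing is unstable. It does not tell which regime replaces it, nor which frequency the line then delivers.

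Farhi et al. (2016) [3] derived the traffic phases of a line without passengers in the max-plus algebra. They observed that boarding destroys monotonicity, and mentioned expansive and chaotic behavior as possible outcomes. They recovered a stationary regime by making the dwell time decrease with the gap to the preceding train. Schanzenbächer et al. (2018) [4] kept max-plus dynamics with passengers, for perturbations within a running time margin. Seo et al. [5] derived passenger-dependent fundamental diagrams for steady, equally spaced operation.

For the unstable dynamics themselves, Vismara et al. (2021) [6] computed the bunching time of two buses, and Saw et al. (2021) [7] reported chaos when buses serve different sets of stops. O'Loan et al. (1998) [8] studied a stochastic bus route by simulation and by a mean-field zero-range approximation. A dual lattice model is solvable under algebraic conditions on its rates [9]. Coffman and Gilbert (1986) [10] solved the case of one vehicle collecting Poisson customers on a loop. Exact results for several servers are scarce; see Borst (1995) [11].

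On the control side, Daganzo (2009) [12] analyzed linear holding based on the forward headway. Zhen et al. (2026) [13] obtained exact stability conditions and optimal designs for linear holding on loops. Shen et al. (2026) [14] proved finite-horizon probabilistic stability of a nonlinear holding law with random boarding, on an open corridor.

The problem treated here is the long-run behavior of the nonlinear loop, with any number of trains and perturbations of any size. We assume a common minimum headway and no spillback of trains to the previous platform. There are four results.

1. For dwell laws that vary together (assumption (A) below), an energy replaces monotonicity. Apart from finitely many running times, the lap time cannot oscillate forever (Theorems 3.1 and 3.2).
2. If these laws are also nondecreasing, then almost every bounded trajectory ends in one platoon, unless its limiting dwell times are insensitive to the headway (Theorem 4.1, with the same exception on running times).
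3. Two stochastic models with a fixed boarding time have the same explicit stationary law (Theorem 5.1).
4. In the small-boarding-time limit of these models, threshold holding approaches the best stationary frequency among forward-headway controls that never cut boarding short. This frequency is explicit (Theorem 6.2).

To our knowledge these results are new, but several tools are classical. The proof of Theorem 3.1 is a coordinate descent argument. The estimate in Theorem 4.1 is a reversed form of the $L^1$ contraction of conservative monotone maps [15]. Theorem 5.1 uses the reversibility method of Burke and Kelly [16]. Its weights are related to those of zero-range and target processes [8], [17], where a single large gap is known as a condensate.

Section II recalls two standard facts. Section III presents the deterministic model and its energy, and Section IV the formation of the platoon. Section V solves the stochastic models, and Section VI the control problem. The Appendix relates our model to the segment model of [3].

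## II. A short review on conjugates and Markov chains

**Convex conjugates.** Let $\Psi:\mathbb R\to\mathbb R$ be continuous, nondecreasing and onto. Then
$$G(u)=\max_y\Big\{uy-\int_0^y\Psi\Big\}$$
is finite and convex, and $\Psi(G'(u))=u$ wherever $G$ is differentiable.

**Invariant measures.** A Markov chain is *irreducible* if there is a nonzero measure such that every set of positive measure can be reached from every state. If an irreducible chain has an invariant probability, then every $\sigma$-finite invariant measure is a multiple of it [18, Ch. 10]. The stationary chain is then ergodic.

## III. An energy for the train dynamics

### A. The model

We consider $m$ trains that run without overtaking on a loop of $N$ platforms. Lap $k$ is run by train $k \bmod m$. We use the following notations.

| Symbol | Meaning |
|---|---|
| $r_p>0$ | running time to platform $p$, with $R=\sum_p r_p$ |
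| $H>0$ | minimum headway, the same at all platforms |
| $d_p^k$ | departure from platform $p$ in lap $k$, with $d_0^k=d_N^{k-m}$ |
| $h_p^k=d_p^k-d_p^{k-1}$ | headway |
| $u_p^k=d_p^k-d_{p-1}^k-r_p$ | stop time, including any wait before the platform |
| $g_p^k=d_{p-1}^k+r_p-d_p^{k-1}$ | gap found by an unimpeded train |

The dynamics are
$$d_p^k=\max\{d_{p-1}^k+r_p+w_p(g_p^k),\ d_p^{k-1}+H\}.\tag{1}$$
Each dwell law $w_p:\mathbb R\to[0,\infty)$ is continuous and has finitely many affine pieces, all of slope greater than $-1$. This includes:

- the uncontrolled law $\max\{\underline w_p,(\lambda_p/\alpha_p)g\}$ of [3], with passenger arrival rate $\lambda_p$ and boarding rate $\alpha_p$;
- the control law $\max\{\underline w_p,\bar w_p-\delta_pg\}$ of [3], with $0\le\delta_p<1$;
- the maximum of the two, which describes a control that must let all passengers board.

For $\delta_p=1$, the control term of [3] has the form of the second term of (1). We call it *threshold holding*; see also [19]. An operator can therefore enforce a common $H$ on a line with unequal platforms. The Appendix gives an explicit bound on stop times under which (1) agrees with the segment model of [3].

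It is convenient to express the dwell time through the headway. Define $f_p$ by $f_p(g+w_p(g))=w_p(g)$. It is piecewise affine, with slopes at most $1-\kappa$ for some $\kappa>0$. The uncontrolled law becomes
$$f_p(h)=\max\{\underline w_p,\rho_ph\},\qquad \rho_p=\frac{\lambda_p}{\alpha_p+\lambda_p}.\tag{2}$$
Equation (1) is equivalent to
$$h_p^k-u_p^k=h_{p-1}^k-u_p^{k-1},\qquad \min\{h_p^k-H,\ u_p^k-f_p(h_p^k)\}=0.\tag{3}$$

We compute the departures lap by lap, and platform by platform within a lap. Each step is a *visit*. The state consists of the latest headway $\eta_i\ge H$ of each train and the latest stop time $u_p\ge0$ at each platform. With $U=\sum_pu_p$, it satisfies
$$\sum_i\eta_i=R+U,\tag{4}$$
both sides being the lap time at the end of a lap. By (3), a visit of train $i$ to platform $p$ adds the same amount $\Delta$ to $\eta_i$ and to $u_p$. We write $\eta^k$ and $U^k$ for the values at the end of lap $k$.

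We make the following assumption.

**(A)** For all $p,q$ and all $h,h'\ge H$,
$$(f_p(h)-f_p(h'))(f_q(h)-f_q(h'))\ge0.$$
On $[H,\infty)$, the laws $f_p$ are all bounded or all unbounded.

Assumption (A) holds for (2) with arbitrary positive demands. It also holds for $f_p=c_p+a_pf$ with $a_p>0$ and any common shape $f$, monotone or not.

Let $F=\sum_pf_p$ on $[H,\infty)$, and let $\rho_\infty=\lim_{h\to\infty}F(h)/h$.

### B. The energy

By (A), $f_p=\Psi_p\circ F$, where $\Psi_p$ is nondecreasing and 1-Lipschitz on the range of $F$. This range is a closed interval, and we extend $\Psi_p$ outside it with slope $1/N$. Then each $\Psi_p$ maps $\mathbb R$ onto $\mathbb R$, and $\sum_p\Psi_p(y)=y$. Let $G_p$ be the conjugate associated with $\Psi_p$ in Section II. The energy is
$$E(\eta,u)=\sum_pG_p(u_p)-\sum_i\int_H^{\eta_i}F.$$
For linear laws $f_p(h)=\rho_ph$ and stop times $u_p\ge\rho_pH$, it equals $\sum_pu_p^2/\rho_p-\sum_i\eta_i^2$, up to a positive factor and an additive constant.

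**Theorem 3.1.** *Under (A), every visit lowers $E$ by at least $\kappa\Delta^2/2$.*

*Proof.* Consider a visit to platform $p$, with gap $g$, incoming headway $\eta$ and outgoing headway $h$. The visit changes $E$ by $e(h)-e(\eta)$, where
$$e(z)=G_p(z-g)-\int_H^zF,\qquad z\ge H.$$
Put $\psi(z)=z-g-f_p(z)$. For almost every $z$,
$$e'(z)=G_p'(z-g)-F(z),\qquad \psi(z)=\Psi_p(G_p'(z-g))-\Psi_p(F(z)).$$
Since $\Psi_p$ is nondecreasing and 1-Lipschitz, $e'\ge\psi$ where $\psi>0$, and $e'\le\psi$ where $\psi<0$. The slopes of $\psi$ are at least $\kappa$, and $\psi(h)\ge0$ by (3).

If $\eta>h$, then $e'(z)\ge\kappa(z-h)$ almost everywhere on $(h,\eta)$. If $\eta<h$, then $h>H$, so $\psi(h)=0$, and $e'(z)\le-\kappa(h-z)$ almost everywhere on $(\eta,h)$. In both cases, integration gives $e(\eta)-e(h)\ge\kappa(\eta-h)^2/2$. ∎

### C. Convergence of the lap time

A *stationary regime* is a pair $(\eta,U)$ such that
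$$\sum_i\eta_i=R+U,\qquad \min\{\eta_i-H,\ U-F(\eta_i)\}=0\quad\text{for all } i.\tag{5}$$
With $u_p=\Psi_p(U)$, every such pair is a fixed point of (3).

**Theorem 3.2.** *Assume (A). There is a finite set $\mathcal R$, depending only on $m$, $H$ and $F$, such that the following holds for $R\notin\mathcal R$ and every initial state.*

1. *$U^k$ converges to some $U\in[0,\infty]$. The asymptotic headway $\lim_kd_p^k/k$ exists and equals $(R+U)/m$.*
2. *If $U<\infty$, then every accumulation point of $(\eta^k,U^k)$ is a stationary regime. If moreover $F^{-1}(U)$ is finite, then $\eta^k$ converges.*
3. *If $\rho_\infty<1$, then $U<\infty$.*

*The set $\mathcal R$ is empty if all the slopes of $F$ lie in $[0,1)$.*

*Proof.* We first show that (5) allows only finitely many values of $U$. Finitely many values come from the flat pieces of $F$. For any other solution, each $\eta_i>H$ lies on a piece $F(h)=\beta_i+\gamma_ih$ with $\gamma_i\ne0$, so that $\eta_i=(U-\beta_i)/\gamma_i$. The first equation of (5) then reads
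$$\Big(\sum_{i:\eta_i>H}\frac1{\gamma_i}-1\Big)U=R-b,$$
where $b$ depends only on the choice of the trains and pieces. There are finitely many choices. Let $\mathcal R$ be the set of values of $b$ for which the coefficient of $U$ vanishes. For $R\notin\mathcal R$, each choice gives at most one $U$. If all slopes lie in $[0,1)$, the coefficient is either $-1$ or positive, so $\mathcal R$ is empty.

By (4), the states with $U\le C$ form a compact set. So if $E\to-\infty$, then $U^k\to\infty$.

Otherwise, Theorem 3.1 gives $\sum\Delta^2<\infty$, and so $\Delta\to0$. Let $j\in(k-m,k]$ be the last lap of train $i$. Then $h_p^j=\eta_i^k+o(1)$ and $u_p^j=u_p^k+o(1)$ for all $p$. Summing $u_p^j\ge f_p(h_p^j)$ over $p$ gives $U^k\ge F(\eta_i^k)+o(1)$. Two cases are possible.

- Some $h_p^j$ equals $H$. Then $\eta_i^k=H+o(1)$.
- No $h_p^j$ equals $H$. Then $u_p^j=f_p(h_p^j)$ for all $p$, and
$$U^k=F(\eta_i^k)+o(1).\tag{6}$$

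Hence every finite accumulation point of $(\eta^k,U^k)$ solves (5), and $U^k$ has finitely many accumulation points in $[0,\infty]$. These points form an interval, because $U^{k+1}-U^k\to0$. So $U^k$ converges. The same argument applies to each $\eta_i^k$ when $U<\infty$ and $F^{-1}(U)$ is finite.

The formula for the asymptotic headway follows from $d_N^k-d_N^{k-m}=R+U^k$ and $d_N^{k-m}\le d_p^k\le d_N^k$.

Finally, taking $y=U$ in the definition of each $G_p$ gives $\sum_pG_p(u_p)\ge U^2/2$. Since $F(h)\le\rho_\infty h+C$ for some $C\ge0$, we get
$$E\ge \tfrac12U^2-\tfrac12\rho_\infty(R+U)^2-C(R+U).$$
If $\rho_\infty<1$, this bounds $U^k$, because $E$ does not increase. ∎

Global stability thus becomes a static question. Under (A), with $\rho_\infty<1$ and $R\notin\mathcal R$, the headways equalize from every initial state if and only if every solution of (5) has equal components.

## IV. Bunching due to passengers

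### A. Convergence to one platoon

In this section, $m\ge2$ and the laws $f_p$ are nondecreasing. After one lap we have $u_p\ge f_p(H)$ for all $p$, and we take initial states with this property.

A train with $\eta_i=H$ is called *attached*. By (3), its visits have $\Delta=0$, so it stays attached. The trains form a *single platoon* if at most one of them is not attached. System (5) can have solutions with several platoons, including equal spacing. We show that they are almost never reached, except on flat pieces of $F$.

**Theorem 4.1.** *Assume (A), with nondecreasing laws. Fix initial stop times $u_p^0\ge f_p(H)$ with $R+U^0>mH$, so that the initial headways range over a simplex of dimension $m-1$. Outside a subset of Hausdorff dimension at most $m-2$, the following holds. If $U^k$ tends to a finite limit that is not the value of $F$ on a flat piece, then the trains form a single platoon after finitely many laps.*

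*Proof.* The *pattern* of a trajectory records, for each train, whether it is attached initially, at which visit it attaches, or that it never attaches. There are countably many patterns. Fix one in which $q\ge2$ trains never attach. Let $B$ be the set of initial headways that have this pattern and a limit $U$ as in the statement. It suffices to show that $B$ has dimension at most $m-q$.

For a trajectory starting in $B$, and for each train that attaches at some visit, let $z_i$ be its headway just before that visit. The vector $z$ has at most $m-q$ components. Take two such trajectories, mark the second with primes, and put
$$\Lambda=\sum_i|\eta_i-\eta_i'|-\sum_p|u_p-u_p'|.$$
Consider a visit that maps $(\eta,u)$ to $(h,v)$ in the first trajectory, and $(\eta',u')$ to $(h',v')$ in the second. We have $h-v=\eta-u$ and $h'-v'=\eta'-u'$. Three cases are possible.

- The train is already attached. Then nothing changes.
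- The train is not attached after the visit. Then $v=f_p(h)$ and $v'=f_p(h')$. The slopes of $f_p$ lie in $[0,1)$, so
$$|h-h'|-|v-v'|=|(h-v)-(h'-v')|\ge|\eta-\eta'|-|u-u'|.$$
Thus $\Lambda$ does not decrease.
- The train attaches at this visit. Then $h=h'=H$ and $|v-v'|\le|\eta-\eta'|+|u-u'|$. Thus $\Lambda$ decreases by at most $2|z_i-z_i'|$.

Initially, $\Lambda=\|\eta^0-\eta'^0\|_1$. Therefore $\Lambda\ge\|\eta^0-\eta'^0\|_1-2\|z-z'\|_1$ at all times.

Both trajectories are bounded, so their energies are bounded below, and (6) applies to the trains that never attach. The equation $F(h)=U$ has at most one root. Hence, within each trajectory, these $q$ trains have a common limiting headway. The other trains end at $H$. Using (4), we obtain
$$\sum_i|\eta_i-\eta_i'|=\Big|\sum_i(\eta_i-\eta_i')\Big|+o(1)=\Big|\sum_p(u_p-u_p')\Big|+o(1).$$
So $\limsup\Lambda\le0$, and
$$\|\eta^0-\eta'^0\|_1\le2\|z-z'\|_1.$$
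The set $B$ is therefore a Lipschitz image of a subset of $\mathbb R^{m-q}$. ∎

### B. The traffic phases of the uncontrolled line

**Corollary 4.2.** *Take the law (2), with all $\rho_p>0$ and total boarding load $\rho=\sum_p\rho_p<1$. Put $h_c=\min_p\underline w_p/\rho_p$ and $h_0=(R+\sum_p\underline w_p)/m$.*

*If $mH\ge R+F(H)$, then all headways tend to $H$ from every initial state. Otherwise, for almost every initial state in the sense of Theorem 4.1, one of the following occurs.*

- ***Max-plus phase.*** *The asymptotic headway is $h_0$, and the stop times tend to $\underline w_p$. This requires $H<h_c$ and $h_0\le h_c$.*
- ***Platoon phase.*** *The trains form a single platoon. The asymptotic headway is $(h^*+(m-1)H)/m$, where $h^*>H$ is the unique root of $h+(m-1)H=R+F(h)$.*

*Proof.* The slopes of $F$ lie in $[0,\rho]$. So Theorem 3.2 applies for every $R$, and $U<\infty$. A solution of (5) with some $\eta_i>H$ satisfies
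$$mH+(\eta_i-H)\le R+F(\eta_i)\le R+F(H)+\rho(\eta_i-H).$$
This forces $mH<R+F(H)$, which proves the first claim.

If $mH<R+F(H)$, then (5) has no solution with all $\eta_i=H$. The only possible flat piece of $F$ is $[H,h_c]$, with value $\sum_p\underline w_p$. It gives the first phase. For any other limit, Theorem 4.1 and (5) give the second. ∎

When $h_c\le H$, the passenger term is always active. The asymptotic headway is then, for almost every initial state,
$$\max\Big\{H,\ \frac{R-\rho(m-1)H}{m(1-\rho)}\Big\}.$$
Equal spacing would give $\max\{H,R/(m-\rho)\}$. Bunching multiplies the excess over $H$ by $(m-\rho)/(m(1-\rho))$, a factor that diverges as $\rho\to1$.

## V. Random passenger arrivals

### A. The models

Time is now lost in multiples of $\tau>0$, the boarding time of one passenger. Let $F$ be any positive continuous function on $[H,\infty)$ for which $\rho_\infty=\lim F(h)/h$ exists and is finite. We assume that $S=(R-mH)/\tau$ is an integer, of either sign. We write $\eta_i=H+\tau l_i$, and call the integer $l_i\ge0$ the *level* of train $i$. Put
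$$|l|=\sum_il_i,\qquad \varphi(j)=\frac{F(H+\tau j)}{\tau},\qquad W(j)=\varphi(0)\cdots\varphi(j-1),\qquad W(0)=1.$$

**Distributed model.** The demand is spread along the loop, whose positions are $y\in[0,1]$. A lap leaves a finite set $\xi\subset(0,1)$ of positions where its train lost a time $\tau$. The next train starts from its own level and moves as follows.

- At level $j$, it incurs *own delays* at rate $\varphi(j)$ per unit of position. Each of them raises its level by one.
- At a point of $\xi$, its level drops by one if it is positive. If its level is zero, the train is *held* for a time $\tau$.

Its own delays and its holds form the new set $\xi$. Relation (4) reads $|l|-|\xi|=S$.

For $F(h)=\lambda\tau h$, this describes exactly Poisson passengers of total rate $\lambda$, each boarding the first train that passes. For $F(h)=\lambda\tau\min\{h,K\}$, passengers leave after waiting a time $K$. Adding a constant to $F$ models random incidents. Adding a nonnegative function models a randomized extension of dwell times.

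**Platform model.** There are $N$ platforms, with weights $a_p>0$ such that $\sum_pa_p=1$ and $a_p\rho_\infty<1$. Write $u_p=\tau n_p$, so that $|l|-\sum_pn_p=S$. A visit keeps the gap fixed, that is, it preserves $l_i-n_p$. It draws the new pair $(l_i,n_p)$ of nonnegative integers with probability proportional to
$$W(l_i)\,a_p^{n_p}/n_p!.$$
The probabilities of the stop times $u+\tau$ and $u$ have ratio $a_pF(g+u)/(u+\tau)$. So this is a random version of (3), with $f_p=a_pF$.

For $F(h)=\rho h$ and a gap that is a positive multiple of $\tau$, the draw has a direct meaning. One passenger arrives in each time slot of length $\tau$ with probability $a_p\rho$. The train boards one passenger per slot until the platform is empty, which gives a negative binomial stop time. In this model, the minimum headway is imposed by conditioning on $h\ge H$.

In both models we observe the state at the ends of laps, with the trains listed in order of departure. This gives a Markov chain.

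### B. The stationary law

**Theorem 5.1.** *In both models, a stationary law exists if and only if*
$$Z=\sum_{l\ge0,\ |l|\ge S}\frac{W(l_1)\cdots W(l_m)}{(|l|-S)!}<\infty.$$
*It is then unique, and the levels of $m$ consecutive departures have the law*
$$\pi(l)=\frac1Z\,\frac{W(l_1)\cdots W(l_m)}{(|l|-S)!}.\tag{7}$$
*In the stationary chain, the asymptotic headway is almost surely $\bar h_\tau=H+\tau\,\mathbb E_\pi|l|/m$. Moreover, $Z<\infty$ if $\rho_\infty<1$, and $Z=\infty$ if $\rho_\infty>1$.*

*Proof.* We exhibit a $\sigma$-finite invariant measure whose marginal has the weights in (7), and we prove irreducibility. Section II then gives every claim except the last.

*Platform model.* Give each state the mass $\prod_iW(l_i)\prod_pa_p^{n_p}/n_p!$. A visit redraws two coordinates from their conditional law under this measure, given their difference and the other coordinates. So it preserves the measure. Reordering the trains also preserves it. Summing over the $n_p$ gives the weights in (7), by the multinomial theorem.

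With positive probability, $m$ laps change one chosen pair $(l_i,n_p)$ by $\pm(1,1)$ and nothing else, provided the result is nonnegative. Upward moves take any two states to a common state. So the chain is irreducible.

*Distributed model, invariance.* Let $\nu$ be the measure on finite subsets of $(0,1)$ that is Lebesgue measure on increasing $n$-tuples, for each $n\ge0$. The sets with $n$ points have total mass $1/n!$.

Give the input $(j,\xi)$ of one lap the measure $W\otimes\nu$. The lap is encoded by its initial level and a finite set of points, each marked *up*, *down* or *hold*. Let $j(y)\ge0$ be the level at position $y$. Holds occur only at level zero. With respect to $\nu$, and to counting measure on the marks and the initial level, the density of the lap is
$$W(j(0))\prod_{y\text{ up}}\varphi(j(y-))\ \exp\Big(-\int_0^1\varphi(j(y))\,dy\Big).$$
Since $W(j+1)=W(j)\varphi(j)$, we have
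$$W(j(0))\prod_{y\text{ up}}\varphi(j(y-))=W(j(1))\prod_{y\text{ down}}\varphi(j(y+)).$$
So the density is invariant under the reflection $y\mapsto1-y$, which exchanges ups and downs and keeps holds.

The input of the lap is $j(0)$ together with the downs and holds. Its output is $j(1)$ together with the ups and holds. By reflection, the output also has the measure $W\otimes\nu$. Hence a lap preserves $W^{\otimes m}\otimes\nu$. It also preserves $|l|-|\xi|$. The restriction of this measure to $|l|-|\xi|=S$ is therefore invariant, and its marginal has the weights in (7).

*Distributed model, irreducibility.* Each event below has positive probability. After $m$ laps without own delays, either $\xi=\emptyset$ or $l=0$.

If $S\ge0$, we then have $\xi=\emptyset$ and $|l|=S$. Let the next train incur $S$ own delays, and let $m$ laps without own delays follow. The state becomes $l=(0,\dots,0,S)$, $\xi=\emptyset$.

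If $S=-n<0$, we have $l=0$ and $|\xi|=n$. Let the next train incur exactly $n$ own delays, all beyond $\max(\xi\cup\{1/2\})$, and let $m$ laps without own delays follow. Then $l=0$ and $\xi\subset(1/2,1)$. Let the next train incur exactly $n$ own delays, all in $(0,1/2)$. Then $l=0$, and the new $\xi$ has a positive density on the $n$-point subsets of $(0,1/2)$.

In both cases the chain is irreducible.

*Finiteness of $Z$.* If $\rho_\infty>1$, the ratio of consecutive terms with $l=(L,0,\dots,0)$ tends to $\rho_\infty$. So $Z=\infty$.

If $\rho_\infty<1$, choose $\theta<1$ and $b>0$ such that $F(H+z)\le\theta(b+z)$ for all $z\ge0$. The terms with $|l|=L$ sum to at most
$$T_L=\binom{L+m-1}{m-1}\frac1{(L-S)!}\prod_{j<L}\frac{\theta(b+\tau j)}\tau.$$
We have
$$\frac{T_{L+1}}{T_L}=\theta\,\frac{L+m}{L+1}\,\frac{b+\tau L}{\tau L+\tau+mH-R},\tag{8}$$
which tends to $\theta$. So $Z<\infty$. ∎

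Formula (7) gives the stochastic fundamental diagram $m\mapsto1/\bar h_\tau$ without approximation. It does not depend on the number of platforms, nor on how the demand is split among them. For $m=1$, $H\le R$ and a linear $F$, the distributed model is the polling system of [10].

## VI. Optimal forward-headway control

### A. The limit of small boarding times

We fix $m$, $R$, $H$ and $F$, and let $\tau\to0$ through values for which $S$ is an integer. The stationary law is taken first, and the limit afterwards. On the set of $\eta\in[H,\infty)^m$ with $U=\sum_i\eta_i-R\ge0$, define
$$V(\eta)=U\log U-U-\sum_i\int_H^{\eta_i}\log F.$$
The first-order conditions for a minimum of $V$ are exactly (5). The next result tells which stationary regime the noise selects.

**Theorem 6.1.** *Let $\rho_\infty<1$. As $\tau\to0$, the law (7) concentrates on the global minimizers of $V$. The family $\bar h_\tau$ is bounded, and its limit points lie in the convex hull of the values of $\sum_i\eta_i/m$ at these minimizers.*

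*Proof.* Stirling's formula and Riemann sums give, uniformly on bounded sets of $\eta$,
$$\tau\log\Big(\tau^S\,\frac{\prod_iW(l_i)}{(|l|-S)!}\Big)=-V(\eta)+o(1).\tag{9}$$
The function $V$ is continuous. The bound $F(H+z)\le\theta(b+z)$ gives $V\ge U\log(1/\theta)-O(\log U)$ for large $U$. So $V$ attains its minimum. By (9), applied to lattice points near a minimizer,
$$\tau^SZ\ge e^{-(\min V+o(1))/\tau}.$$

There are $C_0$ and $\theta'<1$ such that the ratio (8) is at most $\theta'$ whenever $\tau L\ge C_0$ and $\tau\le1$. At $L=\lceil C_0/\tau\rceil$, estimate (9) for the law $\theta(b+h-H)$ gives $\tau^ST_L\le e^{O(1/\tau)}$. Hence there are constants $c_1,c_2>0$ such that, for small $\tau$,
$$\pi(\tau|l|\ge C)\le e^{-(c_1C-c_2)/\tau}\quad\text{for all } C\ge C_0.$$
This gives tightness and uniform integrability.

A bounded set contains $O(\tau^{-m})$ lattice points. By (9), its part where $V\ge\min V+\varepsilon$ has vanishing probability. Both claims follow. ∎

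### B. The best frequency

Let $h_{\min}>0$ be the technical minimum headway, and let $F_0$ be the law produced by the passengers alone. We assume that:

- $F_0$ is positive, continuous and nondecreasing on $[h_{\min},\infty)$;
- $F_0(h)/h$ is nonincreasing, with a limit less than one.

A *forward control* is a pair $(H,F)$ as in Section V, with $H\ge h_{\min}$, $F\ge F_0$ on $[H,\infty)$, and $\rho_\infty<1$. It may lengthen dwell times by any such function of the headway to the train ahead, but it may not cut boarding short. Threshold holding is the control $(H,F_0)$.

Define
$$J(h,y)=\int_0^y\log\frac{mh-R+z}{F_0(h+z)}\,dz$$
and
$$h_{\rm opt}=\min\{h\ge\max(h_{\min},R/m):\ J(h,y)\ge0\text{ for all }y\ge0\}.\tag{10}$$
The set in (10) is closed. It contains all large $h$, because the limit of $F_0(h)/h$ is less than one. So the minimum exists.

Suppose that one headway of a regular service grows from $h$ to $h+z$. The numerator in $J$ is the stop time available in a lap, and the denominator is the stop time needed by the late train. Condition (10) compares the areas under the logarithms of these two curves.

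**Theorem 6.2.** *In both models of Section V, under the above assumptions on $F_0$:*

1. *Every forward control satisfies $\liminf_{\tau\to0}\bar h_\tau\ge h_{\rm opt}$.*
2. *For every $H>h_{\rm opt}$, threshold holding at $H$ gives $\bar h_\tau\to H$, and each stationary headway tends to $H$ in probability.*

*Proof.* Let $\eta$ minimize $V$ for the control $(H,F)$. Let $h$ be the mean of its components, and choose $i$ with $\eta_i\ge h$. Increasing $\eta_i$ by $y$ cannot decrease $V$. Since $F(\eta_i+z)\ge F_0(h+z)$, we get
$$0\le\int_0^y\log\frac{mh-R+z}{F(\eta_i+z)}\,dz\le J(h,y).$$
Also $h\ge\max(h_{\min},R/m)$. So $h\ge h_{\rm opt}$, and Theorem 6.1 gives the first claim.

Now let $H=\beta h_{\rm opt}$ with $\beta>1$. We have $F_0(\beta h)\le\beta F_0(h)$ and $R>0$. Hence
$$\frac{mH-R+\beta z}{F_0(H+\beta z)}>\frac{mh_{\rm opt}-R+z}{F_0(h_{\rm opt}+z)}.$$
It follows that $J(H,\beta y)>\beta J(h_{\rm opt},y)\ge0$ for all $y>0$.

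Take the control $(H,F_0)$ and any $\eta$, and put $y=\sum_i(\eta_i-H)$. Since $\log F_0$ is nondecreasing,
$$\sum_i\int_H^{\eta_i}\log F_0\le\int_H^{H+y}\log F_0.$$
Therefore
$$V(\eta)-V(H,\dots,H)\ge J(H,y),\tag{11}$$
with equality for a single platoon. So $(H,\dots,H)$ is the unique minimizer, and Theorem 6.1 gives the second claim. ∎

The restriction on the growth of $F_0$ reflects a real limit. If $F_0(h)=\rho h$ with $\rho>1$, then Theorem 5.1 shows that no law $F\ge F_0$ of Section V has a stationary law, whatever the number of trains.

### C. A discontinuous fundamental diagram

Let $I(a|b)=a\log(a/b)-a+b$.

**Corollary 6.3.** *Let $F_0(h)=\rho\min\{h,K\}$ with $\rho>1$. Take threshold holding with $h_{\min}\le H<K$, and suppose that $M=mH-R$ lies in $[0,\rho K)$. Then*
$$\lim_{\tau\to0}\bar h_\tau=\begin{cases}H&\text{if } I(M|\rho K)<I(H|K),\\[2pt] (R+\rho K)/m&\text{if } I(M|\rho K)>I(H|K).\end{cases}$$
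*Moreover, $H$ belongs to the set in (10) if and only if $I(M|\rho K)\le I(H|K)$.*

*Proof.* By (11), the mean headways at the minimizers of $V$ are the values $H+y/m$, where $y$ minimizes $J(H,\cdot)$. The derivative of $J(H,\cdot)$ has the sign of $M+y-\rho\min\{H+y,K\}$. This expression decreases strictly up to $y=K-H$ and increases strictly afterwards. Put $y_1=\rho K-M$, and note that
$$I(a|b)=-\int_0^{b-a}\log(1-z/b)\,dz.$$

If $y_1\le K-H$, the derivative is positive except at one point at most. So $0$ is the unique minimizer. The integral formula shows that $I(M|\rho K)<I(H|K)$ in this case.

If $y_1>K-H$, the only possible minimizers are $0$ and $y_1$, and
$$J(H,y_1)=\int_0^{y_1}\log\frac{M+z}{\rho K}\,dz-\int_0^{K-H}\log\frac{H+z}K\,dz=I(H|K)-I(M|\rho K).$$
Since $H+y_1/m=(R+\rho K)/m$, Theorem 6.1 concludes. ∎

When the two values of $I$ cross, regular service gives way to a platoon, and the limiting headway jumps by $(\rho K-M)/m$.

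### D. Numerical example

Take $m=20$, $R=1500$ s, $h_{\min}=90$ s, $\rho=4$ and $K=200$ s. Corollary 6.3 gives the last two rows below.

| Operation | Headway | Trains per hour |
|---|---|---|
| Equal-spacing formula $R/(m-\rho)$ | 93.75 s | 38.4 |
| Best forward control, $h_{\rm opt}$ | 105.0 s | 34.3 |
| No control | 115 s | 31.3 |

Holding at 100 s leaves 500 s per lap for a boarding time of 400 s. Despite this margin, the limiting stationary headway is 115 s, the same as without control. Holding at 106 s gives 106 s. These are stationary values: they do not say how long an initially regular service lasts before it breaks down.

## VII. CONCLUSIONS

With a common minimum headway and no spillback, the train dynamics with passengers can be analyzed globally, although they are not monotone. Under assumption (A), an energy rules out persistent oscillations of the lap time for all but finitely many running times. In two stochastic models the stationary law is explicit. For small boarding times, it shows that threshold holding, which is the case $\delta=1$ of the law of [3], approaches the best frequency among forward controls. The threshold must be set by the equal-area rule (10).

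Several questions remain open. Our proofs do not cover unequal minimum headways, the congested phase with spillback, or alighting times. The saturation $\min\{h,K\}$ is not a model of the load on board. Theorem 6.2 does not bound controls that use a timetable or the position of the following train. Finally, the function $V$ should also govern the mean time to a breakdown, which we have not computed.

## APPENDIX: Relation to the segment model

In [3], the track from platform $p-1$ to platform $p$ is divided into segments $1,\dots,c$. They have running times $r_j'$, with sum $r_p$, and safety times $s_j$. The departure times from the intermediate nodes satisfy
$$e_j^k=\max\{e_{j-1}^k+r_j',\ e_{j+1}^{k-1}+s_{j+1}\},\qquad 0<j<c,\tag{12}$$
with $e_0^k=d_{p-1}^k$ and $e_c^k=d_p^k$. At a platform, the dwell law is applied to the actual gap, and the safety constraint of the next segment must also hold. Put $\underline g=r_c'+s_c$.

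**Proposition.** *Suppose that on every inter-station, $r_j'+s_j\le H$ for all $j$, and $\underline g+w_p(\underline g)\le H$. Take a solution of (1) whose stop times satisfy*
$$u_p^k\le\sum_{j=1}^c(H-r_j'-s_j).\tag{13}$$
*Then, for laps $k$ larger than every $c$, it extends to a solution of the segment model with threshold holding at $H$. The holding term is redundant wherever $\underline g+w_p(\underline g)=H$.*

*Proof.* For $0\le j\le c$, define $e_j^k=\max\{X_j^k,Y_j^k\}$, where
$$X_j^k=d_{p-1}^k+\sum_{i\le j}r_i',\qquad Y_j^k=d_p^{k-c+j}+\sum_{i>j}s_i.$$
We have $e_c^k=d_p^k$, since $u_p^k\ge0$. By (13), $Y_0^k\le d_{p-1}^{k-c}+cH\le d_{p-1}^k$, so $e_0^k=d_{p-1}^k$. All headways are at least $H\ge r_j'+s_j$, and therefore
$$X_{j-1}^k+r_j'=X_j^k,\qquad Y_{j-1}^k+r_j'\le Y_j^k,$$
$$X_{j+1}^{k-1}+s_{j+1}\le X_j^k,\qquad Y_{j+1}^{k-1}+s_{j+1}=Y_j^k.$$
These relations give (12). For $j=0$, the last two show that the safety constraint does not delay the departure from platform $p-1$.

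The actual gap at platform $p$ is $e_{c-1}^k+r_c'-d_p^{k-1}=\max\{g_p^k,\underline g\}$. The map $g\mapsto g+w_p(g)$ is increasing, and its value at $\underline g$ is at most $H$. So the resulting departure is the one given by (1). If that value equals $H$, the holding term has no effect. ∎

By (3), $u_p^k\le\max\{u_p^0,\sup_{h\ge H}f_p(h)\}$. So for bounded laws, condition (13) can be checked in advance. With three segments, $r_j'=9$ s, $s_j=30$ s and $H=72$ s, which are close to the data of [3], it allows stops of up to 99 s.
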